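# Trace-wise Nonblocking Behavior Composition Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felli, Yadav and Sardina proved that composing available behaviors into a target is equivalent to supervising a finite plant, and proposed using marked languages to add termination constraints. We show that the equivalence does not survive such constraints if a marked state must remain reachable along *every* request sequence in which the user finishes each session. Supervisor synthesis stays decidable. Controller existence becomes undecidable, already for a fixed system consisting of a ten-state behavior with one nondeterministic choice and a one-state behavior. So does the existence of a supremal realizable target fragment. When sessions have bounded length, controller existence is PSPACE-complete for any fixed number of behaviors. In that case, for two behaviors with $N$ joint states and a target with $|T|$ states, the worst-case controller memory is $2^{\Theta(|T|2^N)}$, although supervisors need no memory.

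## 1 Introduction

In this paper we locate a limit of the correspondence between *behavior composition* and *supervisory control*.

In behavior composition [2], a user requests actions according to a target behavior, and a *controller* delegates each request to one of several, possibly nondeterministic, available behaviors. A *supervisor* instead enables a set of delegations. Felli, Yadav and Sardina [1] build a finite plant that has a nonblocking supervisor exactly when a composition exists. Their method is polynomial for a fixed number of behaviors. For deterministic systems it also yields the supremal realizable fragment of a target.

Their conclusions propose using marked languages to ensure that tasks, once started, can be terminated. The proposal is informal. If it is read as ordinary nonblockingness of the plant, then supervisors and controllers exist in the same cases [6]. But ordinary nonblockingness lets the completing continuation choose the user's future requests.

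Composition itself is defined one target trace at a time [1, Definition 1], and we impose nonblockingness in the same way. Whichever sessions the user goes on to request, some outcomes of the available behaviors must lead to a marked state. We call this *trace-wise nonblockingness*. All our results concern this reading:

- A maximally permissive supervisor exists whenever any supervisor does. It is memoryless and computable in space polynomial in the size of the plant (Theorem 1).
- Controller existence is $\Sigma^0_1$-complete for one fixed system of two behaviors, even on targets for which the supervisor disables no legal delegation (Theorem 2). Hence no computable reduction to finite plants exists.
- For bounded sessions and a fixed number of behaviors, controller existence is PSPACE-complete. For two behaviors we determine the worst-case memory, which is doubly exponential, up to a constant factor in the exponent (Theorems 3–5).
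- With unbounded sessions, a supremal realizable fragment need not exist, and its existence is undecidable (Theorem 6).

Without the constraint, composition is EXPTIME-complete [2, 3] and supremal fragments always exist and are computable [5]. Our proofs draw on counting arguments for games [9–11] and on encodings of counter machines by weights [12, 13]. Section 7 describes what is borrowed.

## 2 Preliminaries

### 2.1 Controllers and Supervisors

A *behavior* is a finite transition system with an initial state and transitions labelled by actions. It is *deterministic* if each state has at most one successor per action. A *system* is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of behaviors, and $N$ denotes the product of their numbers of states. A *target* $\mathcal T$ is a deterministic behavior with state set $T$ and initial state $t_0$.

A *configuration* $q=\langle t,b_1,\dots,b_n\rangle$ lists a state of the target and of each behavior. We write $Q$ for the set of configurations and $q_0$ for the initial one. A request $a$ is *enabled* at $q$ if $\mathcal T$ has an $a$-transition from $t$. The set $\mathrm{Post}(q,a,j)$ then contains the configurations obtained when $\mathcal T$ and $\mathcal B_j$ each take an $a$-transition and the other behaviors stay still. Its members are the *outcomes* of delegation $j$, which is *legal* if it has an outcome.

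A *history* is a sequence $q_0a_1j_1q_1\cdots a_\ell j_\ell q_\ell$ with $q_i\in\mathrm{Post}(q_{i-1},a_i,j_i)$. It is *along* a target trace $\tau$ if $a_1\cdots a_\ell$ is a prefix of the action sequence of $\tau$.

A *supervisor* $V$ maps a history and a request to a set of indexes. A *$V$-history* uses only indexes allowed by $V$. The supervisor is *safe* if, after every $V$-history and for every enabled request, it returns a nonempty set of legal indexes. A *controller* is a supervisor that always returns one index. Safe controllers are the compositions of [1], and safe supervisors are the nonblocking supervisors of its composition plant.

A supervisor is *memoryless* if it depends only on the current configuration and request. A controller has *memory* $\mu$ if it depends also on an internal state with $\mu$ possible values, updated deterministically after each step.

### 2.2 Termination Constraints

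A *termination constraint* consists of a set $T_m\subseteq T$ of marked target states and a set $F\subseteq Q$ of marked configurations. The user ends a *session* on entering $T_m$, and all pending tasks are complete in $F$.

An infinite target trace is *fair* if it visits $T_m$ infinitely often. Sessions are *bounded* if every cycle of $\mathcal T$ meets $T_m$, so that every infinite trace is fair. This includes the case $T_m=T$, where nothing is assumed of the user.

**Definition 1.** A supervisor or controller $V$ is *trace-wise nonblocking* (TN) if it is safe and, for every fair trace $\tau$, every $V$-history along $\tau$ has a proper extension that is a $V$-history along $\tau$ and ends in $F$.

**Example 1.** Each session consists of a loading request, which either of two deterministic loaders can serve, followed by a request to collect from a named loader. The session ends in $F$ if the named loader is the one that was used.

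Every composition is nonblocking in the ordinary sense, and the supervisor that enables both loaders is TN. No controller is TN, because some trace names the wrong loader every time. Now let each session begin with an action that has two outcomes. The controller that chooses the loader according to this outcome is TN.

A controller can therefore benefit from having many histories along one trace. Their number is the source of our lower bounds.

## 3 Composition under Termination Constraints

### 3.1 Computing Supervisors

For $Z\subseteq Q$, define the memoryless supervisor
$$V_Z(q,a)=\{j\mid \emptyset\ne\mathrm{Post}(q,a,j)\subseteq Z\}.$$
The set $Z$ is *closed* if $V_Z(q,a)\neq\emptyset$ for all $q\in Z$ and all enabled $a$. A *$Z$-path* is a sequence of steps allowed by $V_Z$. Consider the following condition on $q\in Z$.

**(R)** Along every fair trace from the target state of $q$, some nonempty $Z$-path from $q$ ends in $F$.

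**Theorem 1.** *There is a greatest closed set $Z^*$ all of whose members satisfy (R). It is computable in space polynomial in $|Q|$ and the input size. A TN supervisor exists iff $q_0\in Z^*$. In that case $V_{Z^*}$ is TN and allows every history of every TN supervisor.*

*Proof.* The requirements on a configuration are monotone in $Z$. So $Z^*$ is obtained from $Q$ by repeatedly deleting configurations that violate them.

If $q_0\in Z^*$, then $V_{Z^*}$ is TN by definition. Conversely, let $V$ be TN and let $Z$ consist of the last configurations of $V$-histories. Every delegation made after a $V$-history is allowed by $V_Z$. Hence $Z$ is closed and its members satisfy (R), which gives $q_0\in Z\subseteq Z^*$.

To test (R), use the *subset graph*. A node is a target state together with a set of system states, and its $a$-successor collects all outcomes allowed by $V_Z$. Condition (R) fails at $q$ iff some infinite path from $\{q\}$ visits $T_m$ infinitely often and contains no member of $F$ after its first node. A lasso of this kind can be guessed in polynomial space, and Savitch's theorem applies. □

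The same test, applied to the reachable part of the product with a finite-memory controller, decides whether that controller is TN.

### 3.2 From Tokens to Controllers

Fix a closed set $Z$. A *position* of the *token game* over $Z$ is a nonempty finite multiset of configurations of $Z$ with a common target state. We call its elements *tokens*.

In each step the user picks an enabled request $a$. The controller *replies* by choosing, separately for each token $q$, an index $j\in V_Z(q,a)$. That token is replaced by one token on each member of $\mathrm{Post}(q,a,j)$. The reply *hits* if a new token lies in $F$. The user wins a play that is infinite, fair and without hits. The controller wins all other plays.

**Lemma 1.** *The following are equivalent:*

1. *A TN controller exists.*
2. *For some closed $Z\ni q_0$, the controller wins the token game over $Z$ from every single-token position.*
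3. *A TN controller with finite memory exists.*

*Proof.* Clearly (3) implies (1). Given a TN controller $P$, let $Z$ consist of the last configurations of $P$-histories. From the last configuration of a $P$-history $h$, let the tokens represent the extensions of $h$, and move them as $P$ does. Every fair play has a hit, so (2) holds.

Now assume (2). For sets $X,Y$ of positions, let $\Phi_X(Y)$ contain the positions at which every enabled request has a reply that

- hits, or
- leads into $X$, or
- leads to a position of $Y$ whose target state is unmarked.

Put $X_0=\emptyset$, and let $X_{i+1}$ be the greatest fixed point of $\Phi_{X_i}$. Each request has finitely many replies, so this fixed point is the intersection of the finite iterates of $\Phi_{X_i}$ from the set of all positions.

Additional tokens can always be moved, because $Z$ is closed. By induction, the $X_i$ form an increasing chain of sets that are upward closed under multiset inclusion. By Dickson's lemma, the chain stabilizes at some $X$, and each $X_i$ has finitely many minimal elements.

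The user wins from every position outside $X$. Indeed, such a position is removed at a finite stage of the iteration of $\Phi_X$. It therefore has a request for which no reply hits, no reply enters $X$, and every reply leads to a marked target state or to a position removed earlier. Playing these requests produces a fair play without hits. So all single-token positions lie in $X$.

The *rank* of $x\in X$ is the least $i$ with $x\in X_i$. Consider the following strategy. At a position of rank $i$, discard tokens to obtain a fixed minimal element of $X_i$. Then answer the request with a fixed reply witnessing membership in $\Phi_{X_{i-1}}(X_i)$. Until a hit occurs, the rank never increases, and it decreases at the end of each session. Thus every fair play has a hit, and only finitely many positions occur after discarding.

Our controller stores one of these positions, together with one of its tokens that represents the actual history. It delegates as the strategy moves this token, and follows the successor token given by the observed outcome. If that token is discarded, or if any token hits, it *restarts* with a single token on the current configuration.

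This controller is safe and has finite memory. Along a fair trace, every history has an extension that restarts. From that restart until the next hit, every token of the simulated play represents an extension of the history. The hit therefore gives an extension ending in $F$. □

By Lemma 1 and the test following Theorem 1, the instances that have a TN controller are recursively enumerable.

## 4 Unbounded Sessions

### 4.1 A Fixed System

The system $\mathcal S^*=\langle\mathcal B_1,\mathcal B_2\rangle$ is defined as follows. Behavior $\mathcal B_1$ has the ten states
$$\mathit{done},\ \mathit{pool},\ \mathit{waste},\ \mathit{fuse},\ u,\ v,\ x_1^+,\ x_1^-,\ x_2^+,\ x_2^-,$$
of which $\mathit{done}$ is initial. For distinct states $r,s$, the actions $\mathsf{move}(r,s)$ and $\mathsf{offer}(r,s)$ both take $r$ to $s$ and fix all other states. The action $\mathsf{toss}$ takes $u$ to either $u$ or $v$ and fixes all other states.

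Behavior $\mathcal B_2$ has one state, with a loop for each $\mathsf{offer}$ action and no other transitions.

We regard tokens as lying on states of $\mathcal B_1$ and write $\#r$ for the number on $r$. A $\mathsf{move}(r,s)$ transfers all tokens from $r$ to $s$. An $\mathsf{offer}(r,s)$ transfers as many as the controller wishes.

We use two macros, each starting and ending with $u$ and $v$ empty:

- $\mathrm{Double}(r)$ is $\mathsf{move}(r,u)$; $\mathsf{toss}$; $\mathsf{move}(u,r)$; $\mathsf{move}(v,r)$.
- $\mathrm{Halve}(r)$ is $\mathsf{offer}(r,u)$; then the user's choice of $\mathsf{move}(u,\mathit{waste})$ or $\mathsf{move}(r,\mathit{waste})$; then $\mathsf{move}(u,r)$.

The first doubles $\#r$. In the second, the controller divides the tokens on $r$ into two parts, and the user keeps one part on $r$ and sends the other to $\mathit{waste}$. Of $p$ tokens, the user can ensure that at most $\lfloor p/2\rfloor$ remain, and the controller that at least $\lfloor p/2\rfloor$ remain.

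### 4.2 The Target of a Counter Machine

A *two-counter machine* $\mathcal M$ is a finite graph with an initial label and a halting label. The halting label has no outgoing edges. Every other label has either one edge $\mathrm{inc}_i$ or two edges $\mathrm{dec}_i$ and $\mathrm{zero}_i$, where $i\in\{1,2\}$. The *true run* starts with both counters zero, and takes $\mathrm{zero}_i$ rather than $\mathrm{dec}_i$ exactly when counter $i$ is zero. Deciding whether it halts is $\Sigma^0_1$-complete [15].

The target $\mathcal T_{\mathcal M}$ repeats the following session, which starts and ends in $t_0$.

1. *Opening:* $\mathsf{move}(\mathit{done},\mathit{pool})$; $\mathsf{move}(\mathit{waste},\mathit{pool})$; $\mathrm{Double}(\mathit{pool})$.
2. Any number of *passes*, at the user's choice.
3. *Closing:* $\mathsf{move}(\mathit{pool},\mathit{done})$.

A pass has three parts.

**(a)** Request $\mathsf{offer}(\mathit{pool},r)$ for $r=x_1^+,x_1^-,x_2^+,x_2^-,\mathit{fuse}$ in turn.

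**(b)** Follow any path of $\mathcal M$ from its initial label, ignoring the counters. For each edge, request the sequence in the table and then $\mathrm{Halve}(\mathit{fuse})$. Exponents denote repetition.

| Edge | Requests |
|---|---|
| $\mathrm{inc}_i$ | $\mathrm{Double}(x_i^+)^4$; $\mathrm{Halve}(x_i^-)^4$ |
| $\mathrm{dec}_i$ | $\mathrm{Halve}(x_i^+)^4$; $\mathrm{Double}(x_i^-)^4$; $\mathsf{offer}(x_i^-,\mathit{pool})$ |
| $\mathrm{zero}_i$ | $\mathsf{offer}(x_i^+,\mathit{pool})$ |

**(c)** Stop at any label. Request $\mathsf{move}(\mathit{fuse},\mathit{done})$, then $\mathsf{move}(x,\mathit{waste})$ for each of the four states $x=x_i^\pm$, and finally $\mathrm{Halve}(\mathit{pool})$.

The alternatives at each choice begin with different actions, so $\mathcal T_{\mathcal M}$ is deterministic. Set $T_m=\{t_0\}$ and $F=\{q_0\}$.

Between passes, tokens lie only on $\mathit{pool}$, $\mathit{waste}$ and $\mathit{done}$. Between sessions, they lie only on the last two. Each opening therefore gathers all tokens in the pool and doubles their number. A session ends with a hit iff some token enters $\mathit{done}$ after the opening.

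To avoid a hit, the user must empty the pool, and must exhaust the fuse in every pass. Following the true run shrinks the pool, while leaving it lets the controller refill the pool.

**Lemma 2.** *If $\mathcal M$ does not halt, then $\mathcal T_{\mathcal M}$ has no TN controller in $\mathcal S^*$.*

*Proof.* By Lemma 1, it suffices to give a user strategy that wins from $\{q_0\}$ against all legal replies. In every $\mathrm{Halve}$ she keeps the smaller part.

Suppose that, between passes, the pool holds $p\ge1$ tokens. She starts a pass and follows the true run for $\ell$ edges, where $2^\ell>p$. The fuse received at most $p$ tokens, so it is empty when she stops. No token enters $\mathit{done}$.

Let $c_1,c_2$ be the current counter values. Between edges, consider
$$W=\#\mathit{pool}+\sum_{i=1}^{2}\bigl(16^{-c_i}\,\#x_i^+ + 16^{c_i}\,\#x_i^-\bigr).$$
After part (a), $W=p$. An increment or decrement changes two terms. In one, the number of tokens is multiplied by 16 and their weight is divided by 16. In the other, the weight is multiplied by 16 and the number is divided by at least 16. Neither term increases.

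At a $\mathrm{zero}_i$ edge we have $c_i=0$, so tokens transferred from $x_i^+$ to the pool keep their weight. After a $\mathrm{dec}_i$ edge we have $c_i\ge0$, so tokens transferred from $x_i^-$ gain no weight.

Thus $\#\mathit{pool}\le W\le p$ when she stops, and the pass ends with at most $\lfloor p/2\rfloor$ tokens in the pool. After finitely many passes the pool is empty, and she closes the session without a hit. Doing this in every session gives a fair play. □

**Lemma 3.** *If $\mathcal M$ halts, then $\mathcal T_{\mathcal M}$ has a TN controller in $\mathcal S^*$.*

*Proof.* Let the true run have $L$ edges, and put $K=16^L$. Let $Z$ be the set of reachable configurations. It is closed, since $\mathcal B_1$ can execute every action in every state, and $V_Z$ allows every legal delegation.

Suppose a pass starts with at least $5K$ tokens in the pool. We claim that the controller can ensure the following: if the pass ends, then a token is on $\mathit{done}$ or the pool holds at least $8K$ tokens.

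In part (a), the controller places $K$ tokens on each of the five states. It splits as evenly as possible in every $\mathrm{Halve}$, and declines the offers into the pool while the user follows the true run. Let $c_i$ be the number of $\mathrm{inc}_i$ edges taken minus the number of $\mathrm{dec}_i$ edges taken. During the first $L$ edges, until an offer into the pool is accepted, all splits are exact. So after the doublings and halvings listed in the table for each edge,
$$\#x_i^+=K\cdot16^{c_i},\qquad \#x_i^-=K\cdot16^{-c_i}.$$

The user either stops on the true run or leaves it within her first $L$ edges. There are three cases.

- She stops after $\ell\le L$ true edges. The fuse holds $K/2^\ell\ge1$ tokens, which move to $\mathit{done}$.
- Her first false edge is $\mathrm{zero}_i$. Then $c_i\ge1$ and $\#x_i^+\ge16K$. The controller accepts the offer for all these tokens.
- Her first false edge is $\mathrm{dec}_i$. Then $c_i$ becomes $-1$ and $\#x_i^-=16K$. Again the controller accepts.

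In the last two cases, no token leaves the pool before the final $\mathrm{Halve}$, which leaves at least $8K$. This proves the claim.

Now start from any single token in $Z$. The total number of tokens never decreases, and each opening doubles it. In a fair play, some opening therefore leaves at least $5K$ tokens in the pool. The controller applies the claim to the successive passes of that session, until a token reaches $\mathit{done}$ or the session closes with a nonempty pool. By fairness the session ends, and it ends with a hit. Lemma 1 now applies. □

**Theorem 2.** *For the fixed system $\mathcal S^*$, it is $\Sigma^0_1$-complete to decide whether a given target, with $T_m=\{t_0\}$ and $F=\{q_0\}$, has a TN controller. Hardness holds even on targets for which the supervisor enabling all legal delegations is TN.*

*Proof.* Membership was noted after Lemma 1, and hardness follows from Lemmas 2 and 3.

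For the last statement, fix a fair trace of $\mathcal T_{\mathcal M}$ and a history along it. Extend the history through the next opening, so that $\mathcal B_1$ is in $\mathit{pool}$. Delegate the offers of part (a) to $\mathcal B_2$. In each $\mathrm{Halve}(\mathit{pool})$, choose the part that the fixed trace keeps. The closing then leads to $q_0$. □

**Corollary 1.** *No algorithm translates instances into finite plants and regular specifications so that a nonblocking supervisor exists iff a TN controller does. Moreover, for solvable targets over $\mathcal S^*$, no computable function of $|T|$ bounds the least memory of a TN controller.*

*Proof.* Either would decide the problem of Theorem 2: the first by supervisor synthesis, the second by testing finitely many controllers. □

Neither the second behavior nor the nondeterministic choice can be removed. With one behavior, safe supervisors act as controllers and Theorem 1 applies. With deterministic behaviors, a single token never splits, so condition (2) of Lemma 1 concerns finite games and is decidable.

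## 5 Bounded Sessions

With bounded sessions, finitely many tokens can imitate a supervisor for as long as it needs to reach $F$. What matters is whether the controller can produce those tokens.

Given $Z$, let $Y\subseteq Z$ be the least set with the following property. A configuration $q\in Z$ belongs to $Y$ whenever every enabled request $a$ has some $j\in V_Z(q,a)$ with
$$|\mathrm{Post}(q,a,j)|\ge2\quad\text{or}\quad \mathrm{Post}(q,a,j)\subseteq F\cup Y.$$
We say that $q$ satisfies **(S)** if $q\in Y$. This is an ordinary reachability game, solvable in polynomial time. It has a memoryless strategy $\sigma$ under which a token starting in $Y$ splits or hits within any $|Q|$ requests.

**Theorem 3.** *Suppose sessions are bounded. A TN controller exists iff $q_0$ lies in a closed set all of whose members satisfy (R) and (S). This is decidable in space polynomial in $|Q|$ and the input size. When a TN controller exists, there is one with memory at most*
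$$2^{\,|T|\,2^N\lceil\log_2 n\rceil+N+1}.$$

*Proof.* (⇒) Take $Z$ from Lemma 1. Against a fixed fair trace, the ancestry of a token that hits is a $Z$-path, which gives (R). If $q\notin Y$, the user can keep a single token outside $F\cup Y$ forever. That play is fair because sessions are bounded, a contradiction. So (S) holds.

(⇐) If $n=1$, then $V_Z$ is the required controller. Otherwise, put $D=|T|2^N$ and $m=D\lceil\log_2n\rceil$.

Along any $D$ requests from $q\in Z$, some nonempty $Z$-path of length at most $D$ ends in $F$. If not, one of the fewer than $D$ nonempty nodes of the subset graph would repeat. Iterating the resulting cycle would give a fair trace violating (R).

The controller alternates between two phases.

*Collecting.* It stores a bit string $\beta$ and a set $U$ of configurations containing the current one, $q$. At a *restart*, $\beta$ is empty and $U=\{q\}$. On request $a$, it delegates to $\sigma(q,a)$ and computes $\mathrm{Post}(p,a,\sigma(p,a))$ for every $p\in U$.

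- If these sets are pairwise disjoint, $U$ becomes their union.
- Otherwise there is a *collision*. Take the first triple $(p_0,p_1,p')$, in a fixed order, such that $p_0\neq p_1$ belong to $U$ and both have outcome $p'$. If the actual step went from $p_b$ to $p'$, append $b$ to $\beta$ and set $U=\{p'\}$. If not, restart.

*Spending.* When $|\beta|=m$, it reads $\beta$ as a list of $D$ indexes, using an encoding that covers all such lists. It consumes one index per request, replacing any index not allowed by $V_Z$ with an allowed one. It then restarts.

The controller is safe and has at most $2^{m+N}+2^{m+1}\le2^{m+N+1}$ internal states.

Let $E=mN|Q|+D$. Fix an infinite trace and a history $h$ along it. Suppose that no proper extension of $h$ by at most $2E$ steps ends in $F$.

While collecting on these extensions, $\sigma$ causes a split within every $|Q|$ steps. Each split enlarges $U$ unless there is a collision. Since $|U|\le N$, a collision occurs within every $N|Q|$ steps. So some extension $h'$ of $h$ restarts within $E$ steps.

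From $h'$ until the next collision, every member of $U$ is the last configuration of an extension of $h'$. The collision therefore gives two extensions with equal length and equal last configuration, storing the bits 0 and 1. The time and place of the following collision do not depend on the stored bits. By induction, all $2^m$ strings are stored by extensions of equal length with a common last configuration.

From that configuration, some $Z$-path reaches $F$ within the next $D$ requests. One of the strings encodes its delegations. This gives an extension of $h$ by at most $2E$ steps that ends in $F$, a contradiction.

Finally, closure, (R) and (S) are all monotone in $Z$. The deletion procedure of Theorem 1 therefore decides the condition. □

The proof also gives a probabilistic reading. Suppose every outcome has probability at least some fixed $\varepsilon>0$. Because of the uniform horizon $2E$, this controller visits $F$ infinitely often with probability one on every infinite request sequence fixed in advance. Conversely, every safe controller with that property is TN. The next bound thus applies to almost-sure termination as well.

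**Theorem 4.** *For all $d,k\ge1$ there is an instance with two behaviors, $N=d+4$, $|T|=3k+1$ and $T_m=T$ that has a TN controller, but in which every TN controller has memory at least $2^{k(2^d-1)}$.*

*Proof.* Behavior $\mathcal B_1$ has states $\mathit{pool}$ (initial), $u$, $\mathit{waste}$, $\mathit{done}$ and $w_1,\dots,w_d$. The actions of $\mathrm{Halve}(\mathit{pool})$ and the one-state behavior $\mathcal B_2$ are as before. Only $\mathcal B_1$ executes the following further actions.

- The action $\mathsf{end}$ takes $\mathit{pool}$ to $\mathit{done}$, and every other state to $\mathit{pool}$.
- For $1\le i\le d$, the action $\mathsf{tick}_i$ takes $w_i$ to $\mathit{done}$. It takes $w_j$ with $j<i$ to $\mathit{waste}$ or $w_i$. It takes any other state $s$ to $s$ or $w_i$.

At $t_0$, the target allows either $\mathsf{end}$, or any tick followed by $\mathrm{Halve}(\mathit{pool})^k$. Both return to $t_0$, and all ticks share the same $3k$ intermediate states. The set $F$ consists of the configurations with $\mathcal B_1$ in $\mathit{done}$.

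*Existence.* We apply Theorem 3 with $Z=Q$, which is closed. Every tick splits or hits, and so does one of any two consecutive $\mathsf{end}$ requests. Every infinite trace contains a tick or two such requests, so (S) holds.

For (R), suppose first that $\mathsf{end}$ occurs infinitely often. After one occurrence, $\mathcal B_1$ is in $\mathit{done}$ or $\mathit{pool}$. In the second case, choose the outcome $\mathit{pool}$ at each tick and the kept part in each $\mathrm{Halve}$. The next $\mathsf{end}$ then reaches $\mathit{done}$.

Otherwise, let $i$ be the largest index for which $\mathsf{tick}_i$ occurs infinitely often. After the last $\mathsf{end}$ and the last larger tick, one $\mathsf{tick}_i$ can lead to $\mathit{done}$ or $w_i$. From $w_i$, the path can wait for the next $\mathsf{tick}_i$ and reach $\mathit{done}$.

*Lower bound.* Define the sequences $\rho_1=(1)$ and $\rho_{i+1}=\rho_i\,(i{+}1)\,\rho_i$. Then $\rho_d$ has length $2^d-1$, and any two equal entries have a larger one between them.

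Fix a safe controller with memory $\mu<2^{k(2^d-1)}$. We build a trace in blocks, each starting with all histories in $\mathit{pool}$. A block requests the ticks listed by $\rho_d$, each with its $k$ halvings, and then $\mathsf{end}$.

Between macros, let $C$ be the set of internal states of the histories currently in $\mathit{pool}$. Initially $|C|\le\mu$. A tick cannot increase $|C|$, because $\mathit{pool}$ is reached only from $\mathit{pool}$ and updates are deterministic. In a $\mathrm{Halve}$, the delegation of the offer partitions $C$ into two parts, and we keep the smaller. After $k(2^d-1)$ halvings, $C$ is empty.

A history can be in $w_i$ only if $\mathsf{tick}_i$ has occurred in this block with no larger tick since. By the choice of $\rho_d$, no tick leads to $\mathit{done}$. The final $\mathsf{end}$ finds the pool empty and returns all histories to it.

Continuing in this way gives an infinite trace along which no history meets $F$. So the controller is not TN. □

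For two behaviors and bounded sessions, Theorems 3 and 4 give worst-case memory $2^{\Theta(|T|2^N)}$. The states $w_i$ also yield a matching complexity bound.

**Theorem 5.** *For bounded sessions and each fixed $n\ge1$, the existence of a TN controller is PSPACE-complete.*

*Proof.* Membership follows from Theorem 3. For hardness it suffices to treat $n=1$, since behaviors without transitions can be added. We reduce from the PSPACE-complete universality problem for nondeterministic finite automata. Take a complete automaton with $d$ states and one initial state $s_0$.

Add the states $\mathit{waste}$, $\mathit{done}$ and $w_1,\dots,w_d$, which the automaton's letters fix. Define the ticks and $F$ as above. Let $\mathsf{end}$ take accepting states to $\mathit{done}$ and all other states to $s_0$. The target repeatedly allows either $\mathsf{end}$ or a tick followed by a letter, and $T_m=T$.

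If the automaton is universal, then (R) holds everywhere as in Theorem 4, using an accepting run between two occurrences of $\mathsf{end}$. So the unique controller is TN.

Otherwise, the subset construction gives a rejected word of length at most $2^d-1$. Interleave it with the ticks of a prefix of $\rho_d$, append $\mathsf{end}$, and repeat forever. No history along this trace meets $F$. □

## 6 Supremal Realizable Target Fragments

Following [1, 4], a *fragment* of $\mathcal T$ is a finite, possibly nondeterministic behavior $\mathcal T'$ that is simulated by $\mathcal T$, written $\mathcal T'\preceq\mathcal T$. Its user requests transitions. We run the deterministic $\mathcal T$ alongside it, so that fairness and $F$ keep their meaning.

A fragment is *TN-realizable* if it has a TN controller and each of its finite traces extends to a fair one. The second requirement excludes fragments that meet the constraint vacuously. A TN-realizable fragment is *supremal* if no TN-realizable fragment lies strictly above it in the simulation preorder.

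**Theorem 6.** *In $\mathcal S^*$, every target $\mathcal T_{\mathcal M}$ has a TN-realizable fragment, and it has a supremal one iff $\mathcal M$ halts. Hence the existence of a supremal TN-realizable fragment is undecidable.*

*Proof.* Every partial session of $\mathcal T_{\mathcal M}$ can be completed. So if $\mathcal M$ halts, $\mathcal T_{\mathcal M}$ is itself supremal by Lemma 3.

For arbitrary $\mathcal M$ and large $i$, let $\mathcal T^i$ be the deterministic fragment that repeats exactly the sessions with at most $i$ requests. It is TN-realizable by Lemma 1. The controller waits until an opening leaves at least $2^i$ tokens in the pool, declines the offers of part (a), and splits evenly. The pool is then nonempty at the closing.

Suppose that $\mathcal T^*$ is supremal. Form the disjoint union of $\mathcal T^*$ and $\mathcal T^i$, with a fresh initial state that copies the outgoing transitions of both initial states. This fragment is TN-realizable, since the first request determines which controller to use. It simulates both $\mathcal T^*$ and $\mathcal T^i$, so supremality gives $\mathcal T^i\preceq\mathcal T^*$.

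For each $\ell$, some $\mathcal T^i$ agrees with $\mathcal T_{\mathcal M}$ on the first $\ell$ requests. Thus $\mathcal T^*$ simulates $\mathcal T_{\mathcal M}$ for any fixed number of steps. Both are finite, so $\mathcal T_{\mathcal M}\preceq\mathcal T^*$.

Use this simulation to translate requests of $\mathcal T_{\mathcal M}$ into transitions of $\mathcal T^*$, one at a time. The translation depends only on the requests, so each fair trace becomes a single fair trace of $\mathcal T^*$. The controller for $\mathcal T^*$ therefore gives a TN controller for $\mathcal T_{\mathcal M}$. By Lemma 2, $\mathcal M$ halts. □

## 7 Conclusions

In [1], a composition is obtained from a supervisor by picking any enabled delegation. Under trace-wise nonblockingness, this last step carries the difficulty. It can require doubly exponential memory when sessions are bounded, and in general it is undecidable whether it can be done at all.

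Other treatments of termination quantify differently. In directed control [6], and in the obliging games used for non-terminating plants [7], a witnessing continuation may choose all uncontrollable events. In service composition for temporal tasks [8], the orchestrator chooses the actions itself.

The closest game model is that of Chatterjee and Doyen [9]. They study pure strategies against a partially observing opponent, and show that a fully informed player can need non-elementary memory for qualitative reachability. We take from them the idea of counting the histories that an opponent cannot distinguish. Our user observes nothing, and Theorems 3 and 4 give a doubly exponential answer in that setting.

Our token game also resembles population control [10] and the explorability of finite automata [11]. Adversarial halving, and its combination with an exponential clock to force doubly exponentially many tokens, appear in that work. There, tokens do not multiply, and it is decidable whether finitely many suffice.

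Checking a counter by two quantities of opposite sign is a technique from energy games with imperfect information [12] and from universality problems for one-counter nets [13]. Those models have numerical weights in their input, as do probabilistic Büchi automata, whose emptiness problem is undecidable [14]. Our instances contain no numbers, and verifying a given finite controller is decidable. The counters arise only from the requirement that a controller make a single delegation.

Two questions remain open. With bounded sessions and $n$ part of the input, Theorem 3 gives an EXPSPACE upper bound, and we have not proved a matching lower bound. With unbounded sessions, we do not know which fixed nondeterministic systems have a decidable composition problem.

## References

[1] P. Felli, N. Yadav, S. Sardina. Supervisory control for behavior composition. *IEEE Trans. Automatic Control* 62:986–991, 2017. arXiv:1604.08768 (the version cited here).

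[2] G. De Giacomo, F. Patrizi, S. Sardina. Automatic behavior composition synthesis. *Artificial Intelligence* 196:106–142, 2013.

[3] A. Muscholl, I. Walukiewicz. A lower bound on web services composition. *Logical Methods in Computer Science* 4(2), 2008.

[4] N. Yadav, S. Sardina. Qualitative approximate behavior composition. *JELIA*, 2012.

[5] N. Yadav, P. Felli, G. De Giacomo, S. Sardina. Supremal realizability of behaviors with uncontrollable exogenous events. *IJCAI*, 2013.

[6] J. Huang, R. Kumar. Directed control of discrete event systems for safety and nonblocking. *IEEE Trans. Automation Science and Engineering* 5(4), 2008.

[7] R. Majumdar, A.-K. Schmuck. Supervisory controller synthesis for non-terminating processes is an obliging game. arXiv:2007.01773.

[8] G. De Giacomo, M. Favorito, L. Silo. Composition of nondeterministic and stochastic services for LTLf task specifications. arXiv:2311.18114.

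[9] K. Chatterjee, L. Doyen. Partial-observation stochastic games: How to win when belief fails. *ACM Trans. Computational Logic* 15(2), 2014.

[10] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15(3), 2019.

[11] E. Hazard, D. Kuperberg. Explorable automata. *CSL*, 2023.

[12] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.

[13] S. Almagor, U. Boker, P. Hofman, P. Totzke. Parametrized universality problems for one-counter nets. *CONCUR*, 2020.

[14] C. Baier, N. Bertrand, M. Größer. On decision problems for probabilistic Büchi automata. *FoSSaCS*, 2008.

[15] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
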